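# The Price of Incoherence in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incoherent dictionary learning assumes that mutual coherence can be made small enough to certify the sparse codes without spoiling the fit to the data. This paper determines when the assumption holds. For sparsity $K$ and coherence $\mu\le 1/(2K-1)$, the worst-case error of the best dictionary is exactly $\frac{1-(2K-1)\mu}{1-(K-1)\mu}$, which is the error obtained by memorizing the samples. The lower bound holds for all $K$ up to $n^{1-o(1)}$, on signals that are $O(1)$-sparse in a tight frame of $\mathbb R^n$ with the restricted isometry property and slowly growing redundancy. Bounded redundancy reverses the conclusion. On arbitrary data, a polynomial-time algorithm learns a certifiably incoherent dictionary whose error nearly matches that of every dictionary of bounded redundancy with bounded codes. Its sparsity does not depend on the dimension.

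**Keywords:** mutual coherence, dictionary learning, sparse approximation, redundancy

## 1 Introduction

Sparse coding describes signals $y_1,\dots,y_p\in\mathbb R^n$ by short linear combinations of unit vectors, called *atoms*, which form the columns of a *dictionary* $D$. The classical certificate for such codes uses the *mutual coherence* $\mu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|$. If

$$(2K-1)\,\mu(D)<1, \tag{1}$$

then every $K$-sparse representation is the unique sparsest one, and orthogonal matching pursuit (OMP) and basis pursuit both find it [15, 24].

This fact has led to many methods for learning incoherent dictionaries. Bao, Quan and Ji [6] study the model

$$\min_{D,C}\ \tfrac12\|Y-DC\|_F^2+\lambda\|C\|_0+\tfrac\alpha2\|D^\top D-I\|_F^2 \tag{2}$$

with bounded coefficients, and prove that their iterates converge to a critical point. Their theorem says nothing about the coherence of the limit or its distance from optimality. Behind both issues lies a question that no solver can avoid. *If the data are sparse in some dictionary, are they also sparse in a dictionary that satisfies (1)?*

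### 1.1 Motivation and Main Contributions

**Motivation.** *The cost of the certificate.* Coherence and approximation power are observed to conflict [22, 23]. We know of no theorem that quantifies the conflict when the dictionary may be chosen freely for the data.

*The meaning of the penalty.* For overcomplete dictionaries, the last term of (2) is minimized by every unit-norm tight frame [10]. A repeated orthonormal basis is such a frame and has coherence one. So the penalty does not enforce (1), and it is unclear what it provides instead.

*A global guarantee.* One would like an efficient method whose output satisfies (1) and competes with the best dictionary, with no statistical model for the data.

**Main Contributions.** Call $\|D\|_2^2$ the *redundancy* of $D$. It equals $m/n$ for a tight frame with $m$ atoms.

1. We find the worst-case trade-off between coherence and error exactly (Proposition 1 and Theorem 3). The extremal signals have constant sparsity in a restricted isometry of redundancy $(\log n)^{O(\log\log\log n)}$ that minimizes the penalty in (2). Yet if $(2K-1)\mu(D)\le\theta<1$, approximating them well in $D$ takes $K\ge n^{1-o(1)}$ atoms each.
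2. We show what the penalty provides. If it is bounded per atom, the atoms are on average close to short combinations from a truly incoherent dictionary of no larger size (Theorem 1).
3. We give a polynomial-time algorithm for arbitrary data. Its output satisfies (1), and its error is near the global optimum over dictionaries of bounded redundancy, however coherent (Theorem 2).

The sparsity in the last two results is independent of the dimension, the dictionary size and the sample size. Our bound on it is of tower type in the other parameters, so it is not a practical estimate. Theorem 3 shows that nearly exponential growth in the redundancy is unavoidable.

### 1.2 Related Work

**Incoherent Dictionary Learning Methods.** The Gram penalty appears in [6, 21, 23], and separate decorrelation steps appear in [8, 19]. These works assess the loss in fit by experiment. Schnass [22] samples incoherent sub-dictionaries of a coherent dictionary and bounds their conditioning.

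**Dictionary Learning with Global Guarantees.** Recovery theorems such as [1, 3, 4, 14] assume a planted dictionary and a random, semirandom or combinatorial model for the codes. The closest result is due to Bhaskara and Tai [11]. For arbitrary data they achieve near-optimal error with a polynomial loss in sparsity and no redundancy assumption, but they do not control coherence. By Theorem 3, no such guarantee is possible once (1) is required with a fixed margin.

**Coherence and Restricted Isometry.** For a *given* matrix, coherence may certify only about the square root of the sparsity that restricted isometry allows [5]. This leaves open the use of a different dictionary for the same signals. Theorem 3 covers all dictionaries, and its gap is $O(1)$ against $n^{1-o(1)}$.

## 2 Incoherent Dictionary Learning Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $P_V$ for the orthogonal projection onto $V$. Vectors of $\mathbb R^n$ are padded with zeros when viewed in a larger space. Running times count real arithmetic operations, including square roots and Gaussian draws.

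### 2.1 Problem Formulation

For data $Y=(y_1,\dots,y_p)$ in the unit ball of $\mathbb R^n$, and for $0\le\mu\le 1/(2K-1)$, define

$$e_K(Y,D)=\frac1p\sum_{i}\min_{\|c\|_0\le K}\|y_i-Dc\|^2,\qquad e^*(K,\mu)=\frac{1-(2K-1)\mu}{1-(K-1)\mu}.$$

The error $e^*$ can be reached without using any structure in the data.

**Proposition 1.** *For any unit vectors $y_1,\dots,y_p$ and $0\le\mu\le1/(2K-1)$, some dictionary $D$ in $\mathbb R^{n+pK}$ has $\mu(D)\le\mu$ and $e_K(Y,D)\le e^*(K,\mu)$.*

*Proof.* The $K\times K$ matrix $(1+\mu)I-2\mu\mathbf 1\mathbf 1^\top$ is positive semidefinite. For each $i$, choose $z_{i1},\dots,z_{iK}$ with this Gram matrix in $K$ new coordinates, and put $d_{ia}=\sqrt\mu\,y_i+z_{ia}$. These are unit vectors. Two of them have inner product $-\mu$ if they belong to the same sample, and $\mu\langle y_i,y_{i'}\rangle$ otherwise. The sum $s=\sum_ad_{ia}$ satisfies

$$\frac{\langle s,y_i\rangle^2}{\|s\|^2}=\frac{K\mu}{1-(K-1)\mu}=1-e^*(K,\mu).\qquad\square$$

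This is a variant of the simplex example for the sharpness of (1); see [12]. At $(2K-1)\mu=1$ it fits every data set exactly. The meaningful constraint is therefore $(2K-1)\mu(D)\le\theta$ with $\theta<1$ fixed.

For $B,R\ge1$, our benchmark is

$$\mathrm{OPT}=\inf\Big\{\frac1p\sum_i\|y_i-D^*c_i^*\|^2:\ D^*\text{ has at most }m\text{ atoms in }\mathbb R^n,\ \|D^*\|_2^2\le B,\ \|c_i^*\|_1\le R\Big\}.$$

No condition is placed on $\mu(D^*)$. Codes with $k$ nonzero entries of size at most $R/k$ are admissible. Since $\|D^*\|_F^2\le Bn$, we may assume $m\le Bn$.

### 2.2 A Selection and Decorrelation Algorithm

We will twice use the following fact: if $\langle r,y\rangle\ge\|r\|^2$, then for every $z$,

$$\|r\|^2\le\|y-z\|^2+2\langle r,z\rangle. \tag{3}$$

It follows from $\|y-z\|^2\ge2\langle r,y-z\rangle-\|r\|^2$.

**Atom Selection.** Fix $\varepsilon\in(0,1)$ and put

$$\tau=\frac{\varepsilon}{2R},\qquad\gamma=\frac{\tau^2}4,\qquad\beta_0=\frac{2B}{\varepsilon\gamma^2}.$$

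We maintain approximations $\hat y_i$, residuals $r_i=y_i-\hat y_i$, and an $n\times n$ matrix $M$. Initially $\hat y_i=0$ and $M=0$. For each $\ell\le p$ and each integer $f\in[\varepsilon p/(2m),p]$, form the candidate

$$a=\big(I+M/(\beta_0f)\big)^{-1}r_\ell .$$

Its *users* are the indices $i$ with $|\langle a,r_i\rangle|\ge\gamma$. While some candidate has at least $\gamma f$ users, do the following.

- Select it as the next vector $a_t$. Let $F_t$ be its number of users, and add $F_ta_ta_t^\top$ to $M$.
- For each user, add $\gamma\operatorname{sign}(\langle a_t,r_i\rangle)a_t$ to $\hat y_i$. Then multiply $\hat y_i$ by the scalar in $[0,1]$ that brings it closest to $y_i$.

Testing individual residuals as candidates is an idea of [11]. The matrix $M$ is added here to control the *weighted frame potential*

$$\mathrm{FP}_w(A)=\sum_{s,t}\min(w_s,w_t)\langle a_s,a_t\rangle^2 .$$

**Proposition 2.** *Selection stops with $A=(a_1,\dots,a_N)$ in the unit ball, where $\sum_tF_t\le p/\gamma^2$ and $N\le2m/(\varepsilon\gamma^3)$. Put $w_t=F_t/\sum_sF_s$ and $\beta=1+2\beta_0/\gamma$. Then:*

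1. *$\hat y_i=Ac_i$, where $c_i$ is supported on the vectors used by $i$, $\|c_i\|\le1$ and $\|c_i\|_1\le1/\gamma$;*
2. *$\mathrm{FP}_w(A)\le\beta$ and $N\le\beta n$;*
3. *$\frac1p\sum_i\|r_i\|^2\le\mathrm{OPT}+2\varepsilon$.*

*Proof.* By induction, all residuals and candidates have norm at most one, and each use lowers $\|r_i\|^2$ by at least $\gamma^2$. Thus each sample uses at most $\gamma^{-2}$ vectors, with coefficients of size at most $\gamma$. This gives part 1 and the bound on $\sum F_t$. The bounds on $N$ follow from $F_t\ge\gamma\varepsilon p/(2m)$ and $m\le Bn$.

When $a_t$ is selected,

$$\sum_{s<t}F_s\langle a_s,a_t\rangle^2=a_t^\top Ma_t\le\beta_0f\le\beta_0F_t/\gamma .$$

Summing over $t$, doubling and adding the diagonal terms gives $\mathrm{FP}_w(A)\le\beta$.

For part 3, fix an admissible $D^*$ and codes $c_i^*$. At termination let $f_j$ count the indices $i$ with $|\langle d_j^*,r_i\rangle|\ge\tau$. We claim that

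$$f_j\le\frac{\varepsilon p}{2m}+\frac{d_j^{*\top}Md_j^*}{\beta_0}. \tag{4}$$

If not, $V=I+M/(\beta_0f_j)$ satisfies $d_j^{*\top}Vd_j^*\le2$. Let $\bar r$ be the average of those $f_j$ residuals, each signed to correlate positively with $d_j^*$. Then

$$\tau^2\le\langle d_j^*,\bar r\rangle^2\le2\,\bar r^\top V^{-1}\bar r .$$

So for one of these indices $\ell$, the $f_j$ numbers $|r_\ell^\top V^{-1}r_i|$ have average at least $2\gamma$. They are at most one, so at least $\gamma f_j$ of them are at least $\gamma$. The candidate $V^{-1}r_\ell$ could then be selected, a contradiction.

Summing (4) gives $\sum_jf_j\le\varepsilon p/2+B\operatorname{tr}(M)/\beta_0\le\varepsilon p$. Hence all but $\varepsilon p$ samples satisfy $\|D^{*\top}r_i\|_\infty<\tau$. The rescaling step ensures $\langle r_i,\hat y_i\rangle\ge0$, so for these samples (3) gives $\|r_i\|^2\le\|y_i-D^*c_i^*\|^2+\varepsilon$. The others have $\|r_i\|\le1$. $\square$

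If $N=0$, zero codes already meet the error bound, so we assume $N\ge1$.

**Decorrelation.** For $L\ge1$, consider the following problem in unit vectors $X=(x_1,\dots,x_N)$ of $\mathbb R^{n+N}$ and numbers $u_j\ge0$:

$$v(L)=\max\ 2\sum_jw_j\langle x_j,a_j\rangle-2L\sum_jw_ju_j\quad\text{s.t.}\quad|\langle x_i,x_j\rangle|\le u_i+u_j\ \ (i\ne j). \tag{5}$$

This relaxes the search for a nearest incoherent dictionary considered in [19]. Let $X_0$ be the first $n$ rows of $X$ and let $\Gamma=X^\top X$. A pair $(X_0,\Gamma)$ arises in this way exactly when $\Gamma\succeq X_0^\top X_0$ and $\Gamma_{jj}=1$. Thus (5) is a strictly feasible semidefinite program, and $0\le v(L)\le2$.

Given $\varepsilon_1,\theta_1\in(0,1)$, put $\zeta=\varepsilon_1/25$, $h=\lceil4\beta/\zeta^2\rceil$, $L_0=h$ and

$$\Lambda_t=3L_t\,2^{3L_t/h},\qquad\mu_t=\frac{\theta_1\varepsilon_1}{4\Lambda_t^2},\qquad L_{t+1}=h\Big\lceil\frac{6\Lambda_t^2}{\zeta\mu_t}\Big\rceil. \tag{6}$$

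When first needed, we compute a feasible point of (5) for $L=L_t$ whose value $v_t$ is within $\zeta/(2h)$ of $v(L_t)$. Let $C_0$ be a large absolute constant. For $t=0,1,\dots$ proceed as follows.

- **(a)** If $n<C_0\mu_t^{-2}\log(2\beta n)$, return an orthonormal basis of the span of $A$, and $\Lambda=\sqrt n$.
- **(b)** Otherwise, if $v_t-v_{t+1}>\zeta/(2h)$, move to the next $t$.
- **(c)** Otherwise take the point $(X',u')$ computed for $L_{t+1}$, and delete each $x_j'$ with $u_j'>\mu_t/4$. Draw an $n\times N$ matrix $\Pi$ with independent $\mathcal N(0,1/n)$ entries, and let $\Psi=(I_n\ \ \Pi)$. Redraw until $\Psi$ changes every inner product among the $a_j$ and $x_j'$, squared norms included, by at most $\mu_t/4$. Return the remaining vectors $\Psi x_j'$, normalized, and $\Lambda=2\Lambda_t$.

**Algorithm 1.** Learning a certified incoherent dictionary.

> **INPUT:** Signals $Y$ and parameters $m,B,R,\varepsilon,\theta$.
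>
> **OUTPUT:** A dictionary $D$, a sparsity level $K$, and $K$-sparse codes.
>
> 1. Run atom selection to obtain $A$, $w$ and $\beta$.
> 2. Run decorrelation with $\varepsilon_1=\varepsilon^2\gamma^2$ and $\theta_1=\theta\varepsilon_1/10$ to obtain $D$ and $\Lambda$.
> 3. Set $K=\lceil4\Lambda^2/\varepsilon_1\rceil$ and encode each $y_i$ by $K$ steps of OMP.

## 3 Approximation Analysis of Algorithm 1

**Theorem 1.** *[Decorrelation] Let $a_1,\dots,a_N$ lie in the unit ball of $\mathbb R^n$, and let $w$ be a positive probability vector. Suppose $\mathrm{FP}_w(A)\le\beta$ and $N\le\beta n$, with $\beta\ge1$. Then decorrelation returns a dictionary $D$ in $\mathbb R^n$ with at most $N$ atoms, and there are vectors $s_j$ such that*

$$\sum_jw_j\|a_j-Ds_j\|^2\le\varepsilon_1,\qquad\|s_j\|_1\le\Lambda,\qquad\Lambda^2\mu(D)\le\theta_1 .$$

*The number $\Lambda\ge1$ is at most a tower of exponentials of height $O(\beta/\varepsilon_1^3)$ topped by $1/\theta_1$. The expected running time is polynomial in $n,N,\beta,1/\varepsilon_1,1/\theta_1$.*

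*Proof.* See Appendix A.

*Remark 1.* For unit atoms and uniform weights, $\mathrm{FP}_w(A)=1+\|A^\top A-I\|_F^2/N$, and this is at least $N/n$. So a bound on the penalty of (2) per atom is the only hypothesis needed.

**Theorem 2.** *[Global Guarantee] Let $Y$ be any data in the unit ball of $\mathbb R^n$, and let $\varepsilon,\theta\in(0,1)$. Algorithm 1 returns a dictionary $D$ in $\mathbb R^n$ with $O(mR^6/\varepsilon^7)$ atoms such that*

$$(2K-1)\mu(D)\le\theta ,$$

*and its OMP codes have mean squared error at most $\mathrm{OPT}+6\varepsilon$. The sparsity $K$ is bounded in terms of $B,R,\varepsilon,\theta$ alone. The expected running time is polynomial in $n,p,m,B,R,1/\varepsilon,1/\theta$.*

*Proof.* Theorem 1 applies by Proposition 2. Since $K\le5\Lambda^2/\varepsilon_1$, we have $(2K-1)\mu(D)\le10\theta_1/\varepsilon_1=\theta$. The bounds on size, sparsity and time follow from the same two results.

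Let $z_i=\sum_tc_i(t)s_t$, so that $\|z_i\|_1\le\Lambda/\gamma$. By Cauchy–Schwarz and $\|c_i\|\le1$,

$$\frac1p\sum_i\|\hat y_i-Dz_i\|^2\le\frac1p\sum_tF_t\|a_t-Ds_t\|^2\le\frac{\varepsilon_1}{\gamma^2}=\varepsilon^2 .$$

As $\|r_i\|\le1$, it follows that $\frac1p\sum_i\|y_i-Dz_i\|^2\le\mathrm{OPT}+5\varepsilon$.

We finish with the usual greedy argument, as in [9]. Every OMP residual $r$ of $y_i$ satisfies $\langle r,y_i\rangle=\|r\|^2$. A step with $\|D^\top r\|_\infty>\varepsilon\gamma/(2\Lambda)$ lowers $\|r\|^2$ by more than $1/K$, so this inequality fails at one of the $K$ steps. At that step (3) gives $\|r\|^2\le\|y_i-Dz_i\|^2+\varepsilon$. Later steps do not increase the residual. $\square$

## 4 Worst-Case Data

Let $\delta_s(\Phi)$ be the restricted isometry constant: the least $\delta$ with $\big|\|\Phi c\|^2-\|c\|^2\big|\le\delta\|c\|^2$ whenever $\|c\|_0\le s$.

**Theorem 3.** *[Price of Incoherence] For every $\varepsilon\in(0,1)$ there are constants $k$ and $C$ with the following property. For infinitely many $n$ there are a union $\Phi$ of $B\le(\log n)^{C\log\log\log n}$ orthonormal bases of $\mathbb R^n$ and a data set $Y$ of unit vectors such that:*

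1. *every signal is exactly $k$-sparse in $\Phi$, and $\delta_{k/\varepsilon}(\Phi)\le\varepsilon$;*
2. *for all $K\le n\exp(-C(\log\log n)^2)$ and $0\le\mu\le1/(2K-1)$, every dictionary $D$ with $\mu(D)\le\mu$ satisfies*

$$e_K(Y,D)\ge e^*(K,\mu)-\varepsilon .$$

*Here $D$ may have any number of atoms, in any Euclidean space containing $\mathbb R^n$.*

*Proof.* See Appendix B.

The theorem has three consequences.

- **The exact trade-off.** With Proposition 1, it gives
$$\sup_Y\ \inf_{\mu(D)\le\mu}e_K(Y,D)=e^*(K,\mu),$$
where $Y$ ranges over finite sets of unit vectors and dimensions are unrestricted. On the data of Theorem 3, learning gains at most $\varepsilon$ over memorization.
- **Separation from restricted isometry.** For $\varepsilon\le0.4$, basis pursuit in $\Phi$ recovers every code exactly, since $\delta_{2k}<\sqrt2-1$ [13]. But $e^*(K,\mu)\ge1-(2K-1)\mu$. So a dictionary with $(2K-1)\mu(D)\le\theta$ loses at least $1-\theta-\varepsilon$ of the energy throughout the stated range of $K$.
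- **Necessity of bounded redundancy.** Here $\mathrm{OPT}=0$ for $R=\sqrt k$ and $m=Bn$. If $7\varepsilon<1-\theta$, any sparsity bound in Theorem 2 for this $R$ must therefore be at least $\exp(B^{c/\log\log B})$ for infinitely many $B$, with $c=c(\varepsilon)>0$.

## 5 Summary and Conclusions

The cost of condition (1) is governed by redundancy. When redundancy is bounded, incoherence can be achieved in polynomial time at a dimension-free cost in sparsity. When it grows slightly faster than every power of $\log n$, incoherence can raise the sparsity from a constant to $n^{1-o(1)}$. The worst-case error is known exactly. The growth of the required sparsity in $B$ remains open between our nearly exponential lower bound and our tower-type upper bound.

## Appendix A

This appendix proves Theorem 1. A multiplier of (5) at one scale supplies the codes, and a solution at the next scale supplies the dictionary. Choosing two scales with nearly equal values is the energy argument of strong regularity [2].

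Write $W=\operatorname{diag}(w)$ and $\|H\|_w=\|HW^{1/2}\|_F$. Let $|H|$ denote the entrywise absolute value.

**Lemma 1.** *Let $X$ be optimal in (5) for some $L\ge1$. There is $Z\succeq0$ with*

$$XZ=AW,\qquad\sum_i|Z_{ij}|\le3Lw_j,\qquad\operatorname{tr}Z\le2 .$$

*If a feasible point $(X',u')$ has value $v'$ for a parameter $L'\ge L$, then*

$$\operatorname{tr}\big((X'-X)Z(X'-X)^\top\big)\le v(L)-v'. \tag{7}$$

*Proof.* By Slater's condition, the constraint $\Gamma\succeq X_0^\top X_0$ has a multiplier $Z\succeq0$. The optimal point satisfies $\langle Z,\Gamma-X_0^\top X_0\rangle=0$ and maximizes

$$2\langle X_0,AW\rangle-\langle Z,X_0^\top X_0\rangle+\operatorname{tr}Z+\Big[\sum_{i\ne j}Z_{ij}\Gamma_{ij}-2L\sum_jw_ju_j\Big],$$

with value $v(L)$. Here $X_0$ is free, and the other variables range over the cone $u\ge0$, $|\Gamma_{ij}|\le u_i+u_j$.

The bracket is linear on this cone, so its maximum is zero. Taking $u$ to be the $j$th coordinate vector, with $\Gamma_{ij}=\Gamma_{ji}=\operatorname{sign}Z_{ij}$ for $i\ne j$, gives

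$$\sum_{i\ne j}|Z_{ij}|\le Lw_j. \tag{8}$$

Stationarity in $X_0$ gives $X_0Z=AW$. The last $N$ rows $X_1$ of $X$ satisfy $\operatorname{tr}(X_1ZX_1^\top)=0$, so $X_1Z=0$. Hence $XZ=AW$ and

$$v(L)=\operatorname{tr}Z+\operatorname{tr}(XZX^\top). \tag{9}$$

In particular $\operatorname{tr}Z\le2$. Pairing column $j$ of $XZ=AW$ with $x_j$ and using (8) gives $Z_{jj}\le(1+L)w_j$. This proves the column bound.

The left side of (7) equals $\langle Z,X'^\top X'\rangle-2\langle X',AW\rangle+\operatorname{tr}(XZX^\top)$. By (8), the first term is at most $\operatorname{tr}Z+2L'\sum_jw_ju_j'$. Now (9) gives (7). $\square$

The identity $A=XZW^{-1}$ already gives codes. However, $ZW^{-1}$ may amplify the difference between $X$ and $X'$, so we damp its large eigenvalues by a polynomial.

**Lemma 2.** *In Lemma 1, take $L=L_t$. There is a matrix $S$ whose columns have $\ell_1$ norm at most $\Lambda_t$, with $|S|w\le\Lambda_tw$ entrywise, such that*

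$$\|A-XS\|_w^2\le\zeta,\qquad\|(X'-X)S\|_w^2\le h\,(v(L)-v').$$

*Proof.* Put

$$Q=ZW^{-1},\qquad T=W^{-1/2}ZW^{-1/2},\qquad g(x)=\Big(1-\frac{x}{3L}\Big)^{3L/h},\qquad S=Q\,g(Q).$$

The exponent is an integer by (6). The columns of $Q$ have $\ell_1$ norm at most $3L$, and $|Q|w=|Z|\mathbf 1\le3Lw$. Both bounds are submultiplicative, and both hold for $I-Q/(3L)$ with constant 2. This proves the first two claims.

The matrix $T\succeq0$ is similar to $Q$, so its spectrum lies in $[0,3L]$. On that interval,

$$0\le1-g(x)\le\min(1,x/h),\qquad x\,g(x)^2\le xe^{-2x/h}\le h .$$

Also $g(Q)W^{1/2}=W^{1/2}g(T)$ and $XS=A\,g(Q)$. Let $E=(I-g(T))^2$. By Cauchy–Schwarz and $w_iw_j\le\min(w_i,w_j)(w_i+w_j)$,

$$\|A-XS\|_w^2=\sum_{i,j}\sqrt{w_iw_j}\,\langle a_i,a_j\rangle E_{ij}\le\sqrt{2\beta\operatorname{tr}(WE^2)} .$$

Since $E^2\preceq T/h$ and $\operatorname{tr}(WT)=\operatorname{tr}Z\le2$, this is at most $2\sqrt{\beta/h}\le\zeta$. Finally $T^2g(T)^2\preceq hT$, so

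$$\|(X'-X)S\|_w^2=\|(X'-X)W^{1/2}Tg(T)\|_F^2\le h\operatorname{tr}\big((X'-X)Z(X'-X)^\top\big),$$

and (7) applies. $\square$

*Proof of Theorem 1.* All $v_t$ lie in $[-1,2]$, so step (b) advances at most $6h/\zeta=O(\beta/\varepsilon_1^3)$ times. By (6), $\Lambda_t$ and $1/\mu_t$ obey the stated tower bound.

Suppose the procedure stops in (a). Then the representation is exact, the coherence is zero, and $\|s_j\|_1\le\sqrt n=\Lambda$. The stopping condition and $\log x\le\sqrt x$ give $n\le2\beta C_0^2\mu_t^{-4}$, so $\Lambda$ obeys the tower bound too.

Suppose it stops in (c). Then $v(L_t)-v_{t+1}\le\zeta/h$, and Lemma 2 gives $\|A-X'S\|_w\le2\sqrt\zeta$. Let $\mathcal B$ be the set of deleted indices. Since $2L_{t+1}\sum_jw_ju_j'\le3$, we have $w(\mathcal B)\le6/(\mu_tL_{t+1})$. Setting the rows $\mathcal B$ of $S$ to zero changes $X'S$ by a matrix whose squared $w$-norm is at most

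$$\sum_jw_j\Big(\sum_{i\in\mathcal B}|S_{ij}|\Big)^2\le\Lambda_t\sum_{i\in\mathcal B}(|S|w)_i\le\Lambda_t^2\,w(\mathcal B)\le\zeta .$$

So the retained vectors represent $A$ with weighted squared error at most $9\zeta$, and their coherence is at most $\mu_t/2$.

The map $\Psi$ fixes each $a_j$. It increases each squared error by at most $(\mu_t/4)(1+\Lambda_t)^2\le\varepsilon_1/4$, so the total is below $\varepsilon_1$. After normalization the coherence is at most $(3\mu_t/4)/(1-\mu_t/4)\le\mu_t$, and the codes have $\ell_1$ norm at most $2\Lambda_t=\Lambda$. Moreover $\Lambda^2\mu_t\le\theta_1$.

It remains to bound the time. For a fixed unit vector $x$ and $\nu\in(0,1)$, Gaussian and chi-square tails give $\Pr(|\|\Psi x\|^2-1|>\nu)\le4e^{-cn\nu^2}$. Polarization and a union bound, as in [17], show that each draw succeeds with probability at least $1/2$ when $C_0$ is large. The program for $L_{t+1}$ is solved only after (a) has failed, and then $L_{t+1}$ is polynomial in $n,\beta,1/\varepsilon_1$. We may impose $u_j\le1$ without changing the optimum. Each program is thus bounded and strictly feasible, and can be solved to the required accuracy in polynomial time. $\square$

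## Appendix B

This appendix proves Theorem 3. The frame is a tensor product of random frames of rapidly growing dimensions. We show that atoms aligned with the subspaces carrying the signals contribute little energy. We then show that all other atoms do no better than memorization.

**Parameters.** Put $\eta=\varepsilon/10$, $\omega=\eta^{3/\eta}$ and $q_i=\lceil8/\eta\rceil i^2$. Let $\kappa$ be a large integer depending only on $\varepsilon$, and define

$$N_i=2^{\lceil\kappa(7/4)^i\rceil}\ \ (i\ge0),\qquad k=N_0,\qquad n_1=N_1,\qquad n_i=N_i/N_{i-1}\ \ (i\ge2).$$

Let $\ell_i=\log_2n_i$, $\sigma_i=\ell_i^{-2}$ and $\lambda_i=\eta\omega\prod_{l=1}^i(\sigma_l/q_l)$. For large $\kappa$ we have $0.4\le\ell_i/(\kappa(7/4)^i)\le2$ and $n_i\ge k^{1.2}$. Consequently

$$\log(1/\lambda_i)=O_\varepsilon\big((i+1)(i+\log\kappa)\big).$$

Since $\sqrt{N_i}\le\sqrt2\,N_{i-1}^{7/8}$, a large enough $\kappa$ ensures

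$$\lambda_{i-1}N_{i-1}\ge2\sqrt{N_i}\qquad\text{for all }i\ge1. \tag{10}$$

**Lemma 3.** *For large $\kappa$ and every $i\ge1$, there is a union $U_i=(O_{i,1},\dots,O_{i,q_i})$ of orthonormal bases of $\mathbb R^{n_i}$ with $\delta_{\sigma_in_i}(U_i)\le\ell_i^{-1/4}$.*

*Proof.* We follow the net argument of [7], with independent Haar-distributed bases. For a unit vector $c=(c_1,\dots,c_{q_i})$ we have $U_ic=\sum_b\|c_b\|u_b$, with independent uniform unit vectors $u_b$. Thus $\mathbb E\|U_ic\|^2=1$, and $\|U_ic\|$ is 1-Lipschitz in $(u_b)$.

On a product of any number of copies of $S^{n_i-1}$, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-cn_ix^2}$ [18]. So for $\delta\le1$, the event $|\|U_ic\|^2-1|>\delta/2$ has probability $O(e^{-c'n_i\delta^2})$.

Take a union bound over $1/4$-nets on all supports of size $s=\lfloor\sigma_in_i\rfloor$. It shows that $\delta_s(U_i)>\delta$ has probability $O\big((9q_in_i)^se^{-c'n_i\delta^2}\big)$. For $\delta=\ell_i^{-1/4}$ the exponent is $O(n_i/\ell_i)-c'n_i/\sqrt{\ell_i}$, so the probability is below one. $\square$

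**The Frame.** For large $J$, let $\Phi=U_1\otimes\dots\otimes U_J$ and $n=N_J$. This is the union of the bases $\bigotimes_iO_{i,b_i}$, indexed by $b=(b_1,\dots,b_J)$. Since $J=\Theta(\log\log n)$, their number is

$$B=\lceil8/\eta\rceil^J(J!)^2\le(\log n)^{C\log\log\log n}.$$

Any $s$ columns of $\Phi$ lie in a tensor product of submatrices with at most $s$ columns each. Hence $1+\delta_s(\Phi)\le\prod_i(1+\delta_s(U_i))$, as in [16]. For large $\kappa$, every $\sigma_in_i$ exceeds $k/\varepsilon$ and $\prod_i(1+\ell_i^{-1/4})\le1+\varepsilon$. Thus $\delta_{k/\varepsilon}(\Phi)\le\varepsilon$.

**The Data.** For $1\le i\le J$, let $\mathcal V_i(b)$ consist of the subspaces

$$\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_i}\otimes o_{i+1}\otimes\dots\otimes o_J,$$

where $o_l$ runs over the columns of $O_{l,b_l}$. To define $\mathcal V_0(b)$, split the columns of each basis $O_{1,b_1}$ into fixed groups of $k$, and take all subspaces $\operatorname{span}(\text{group})\otimes o_2\otimes\dots\otimes o_J$. For every $i\ge0$, the family $\mathcal V_i(b)$ decomposes $\mathbb R^n$ orthogonally into $n/N_i$ subspaces of dimension $N_i$. It depends only on $b_{i+1},\dots,b_J$.

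Each $V\in\mathcal V_0(b)$ is spanned by $k$ orthonormal atoms $\varphi_1,\dots,\varphi_k$ of $\Phi$. The data set lists

$$y_\xi=k^{-1/2}\sum_{l=1}^k\xi_l\varphi_l$$

for all $b$, all $V\in\mathcal V_0(b)$ and all $\xi\in\{\pm1\}^k$. This completes part 1 of the theorem.

Now fix $K<\lambda_Jn$, a number $\mu\le1/(2K-1)$, and a dictionary $D$ with $\mu(D)\le\mu$. This covers the stated range of $K$, because $\log(1/\lambda_J)=O_\varepsilon(J^2)$. The next lemma localizes the Welch bound [25].

**Lemma 4.** *Let $V$ be a subspace of dimension $N$, and let $t>0$ satisfy $t\ge2\mu\sqrt N$. Then*

$$\sum_{d\in D:\ \|P_Vd\|^2\ge t}\|P_Vd\|^2\le2N .$$

*Proof.* Suppose $f$ atoms occur in the sum. Let $\Gamma$ be their Gram matrix and $G$ the Gram matrix of their projections. Then $0\preceq G\preceq\Gamma$, and $ft\le\operatorname{tr}G\le\sqrt N\|G\|_F$ because $G$ has rank at most $N$. Therefore

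$$\|G\|_F^2\le\langle G,\Gamma\rangle\le\operatorname{tr}G+\mu f\|G\|_F\le\operatorname{tr}G+\tfrac12\|G\|_F^2 .$$

It follows that $(\operatorname{tr}G)^2\le N\|G\|_F^2\le2N\operatorname{tr}G$. $\square$

Set $t_i=\lambda_iN_i/K$. For $V\in\mathcal V_i(b)$, call the pair $(d,V)$ *heavy* if $\|P_Vd\|^2\ge t_i$. With $b$ uniform, define

$$H_i=\frac1n\,\mathbb E_b\sum_{V\in\mathcal V_i(b)}\ \sum_{d:\ (d,V)\text{ heavy}}\|P_Vd\|^2 .$$

**Lemma 5.** $H_0\le\eta$.

*Proof.* Since $t_J>1$, we have $H_J=0$. Fix $i\ge1$, the indices $b_{i+1},\dots,b_J$, a subspace $V\in\mathcal V_i(b)$ and an atom $d$. Put $x=\|P_Vd\|^2$.

For each of the $q_i$ values of $b_i$, the space $V$ splits into members of $\mathcal V_{i-1}(b)$, its *children*. Sum $\|P_{V'}d\|^2$ over the children $V'$ with $(d,V')$ heavy, and let $\bar x$ be the average of this sum over $b_i$. Always $\bar x\le x$, and $\bar x=0$ if $x<t_{i-1}$.

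Suppose $x<t_i$. Over all values of $b_i$ together, the number of heavy children is at most

$$q_it_i/t_{i-1}=\sigma_iN_i/N_{i-1}.$$

A child corresponds to one column of $U_i$ if $i\ge2$, and to $k$ columns if $i=1$. In both cases the heavy children involve at most $\sigma_in_i$ columns. By Lemma 3 the sum of their projections is at most $2P_V$, so $\bar x\le2x/q_i$. Thus in all cases

$$\bar x\le x\,\mathbf 1\{x\ge t_i\}+\frac2{q_i}\,x\,\mathbf 1\{x\ge t_{i-1}\}.$$

By (10) and $\mu\le1/K$, we have $t_{i-1}\ge2\mu\sqrt{N_i}$. Lemma 4 therefore bounds the sum over $d$ of the last term by $4N_i/q_i$. Summing over the $n/N_i$ subspaces and averaging gives $H_{i-1}\le H_i+4/q_i$. Hence $H_0\le\sum_i4/q_i\le\eta$. $\square$

**Lemma 6.** *Fix $V\in\mathcal V_0(b)$. For each $\xi$, let $S(\xi)$ be a set of at most $K$ atoms $d$ for which $(d,V)$ is not heavy. Then*

$$\mathbb E_\xi\sum_{d\in S(\xi)}\langle d,y_\xi\rangle^2\le K\mu+4\eta .$$

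*Proof.* Let $c_d(\xi)=\langle d,y_\xi\rangle$ if $d\in S(\xi)$ and $\langle d,y_\xi\rangle^2\ge\eta/K$, and let $c_d(\xi)=0$ otherwise. The omitted terms sum to at most $\eta$. It suffices to show that $\alpha=\mathbb E\|c(\xi)\|^2$ is at most $K\mu+3\eta$.

For a pair that is not heavy, $\mathbb E\langle d,y_\xi\rangle^2=\|P_Vd\|^2/k\le\eta\omega/K$. Markov's inequality gives $\Pr(c_d\ne0)\le\omega$ for every $d$.

Put $\rho=1/(1+\eta)$, and obtain $\xi'$ from $\xi$ by flipping each sign independently with probability $(1-\rho)/2$. The hypercontractive inequality [20, Ch. 9] states that $\mathbb Ef(\xi)f(\xi')\le\|f\|_{1+\rho}^2$ for every real $f$ on the cube. By Hölder's inequality and $(1-\rho)/(1+\rho)\ge\eta/3$,

$$\mathbb E\,c_d(\xi)c_d(\xi')\le\omega^{(1-\rho)/(1+\rho)}\,\mathbb Ec_d^2\le\eta\,\mathbb Ec_d^2 .$$

Let $F(\xi)=Dc(\xi)$. The codes are $K$-sparse, so

$$\mathbb E\langle F(\xi),F(\xi')\rangle\le\mathbb E\langle c(\xi),c(\xi')\rangle+\mu\,\mathbb E\|c(\xi)\|_1\|c(\xi')\|_1\le(\eta+K\mu)\alpha. \tag{11}$$

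For a lower bound, let $\hat F(T)$, $T\subseteq\{1,\dots,k\}$, be the Walsh coefficients of $F$. Then

$$\alpha=\mathbb E\langle y_\xi,F(\xi)\rangle=k^{-1/2}\sum_l\langle\varphi_l,\hat F(\{l\})\rangle\le\Big(\sum_l\|\hat F(\{l\})\|^2\Big)^{1/2}.$$

The left side of (11) equals $\sum_T\rho^{|T|}\|\hat F(T)\|^2$, so it is at least $\rho\alpha^2$. Hence $\alpha\le(1+\eta)(\eta+K\mu)\le K\mu+3\eta$. $\square$

*Proof of Theorem 3, part 2.* For each signal $y$, let $S_y$ be the support of a best $K$-term approximation. By Gershgorin's theorem, the Gram matrix of $S_y$ has least eigenvalue at least $1-(K-1)\mu\ge1/2$. Therefore

$$1-e_K(Y,D)\le\frac{\mathbb E_y\sum_{d\in S_y}\langle d,y\rangle^2}{1-(K-1)\mu}.$$

Let $V\in\mathcal V_0(b)$ be the subspace from which $y$ was generated. Since $\mathbb E_\xi\langle d,y_\xi\rangle^2=\|P_Vd\|^2/k$, the atoms with $(d,V)$ heavy contribute at most $H_0\le\eta$ to the numerator. By Lemma 6, the others contribute at most $K\mu+4\eta$. Hence

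$$1-e_K(Y,D)\le\frac{K\mu}{1-(K-1)\mu}+10\eta=1-e^*(K,\mu)+\varepsilon.\qquad\square$$
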